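# The Optimal Rate of Approximation Procedures with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation procedure replaces the constraints, kinks, and steep terms of an optimization problem by smooth terms, solves the resulting problem, and repeats. We determine how fast such a procedure can converge if the substituted terms have condition number at most $\kappa$ in a metric of its choice. For strictly feasible convex problems over compact sets, with exact minimizations and difficult terms of total dimension $r\ge 200$, the best convergence ratio that a deterministic procedure can guarantee is

$$(1+\kappa^{1/4}/\sqrt r\,)^{-\Theta(1)}$$

for every $\kappa\ge1$, with absolute constants in the exponent. A proximal method of multipliers attains this ratio for arbitrary closed convex terms. The lower bound allows nonseparable substitutes and arbitrary changes of metric.

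**Key Words.** Approximation, multiplier methods, ill-conditioning, self-concordant barriers, lower complexity bounds.

## 1. Introduction

We study convex problems of the form

$$\text{minimize } f(x)+\sum_{i=1}^m\gamma_i[g_i(x)],\qquad\text{subject to } x\in X. \tag{1}$$

Here $X\subset R^n$ is compact and convex, $f$ is convex and continuous on $X$, the mappings $g_i:R^n\to R^{r_i}$ are affine, and the functions $\gamma_i:R^{r_i}\to(-\infty,+\infty]$ are closed, proper, and convex. We write $g=(g_1,\dots,g_m)$ and $r=r_1+\dots+r_m$.

We assume that a point $x_0\in X$ is known with $g_i(x_0)\in\operatorname{int}\operatorname{dom}\gamma_i$ for all $i$. We also assume that no epigraph of a $\gamma_i$ contains a line. The latter can always be arranged by setting $\gamma_i=+\infty$ outside a large ball. The following terms are typical.

**Example 1.1.** *Inequality Constraints*: $\gamma_i$ is the indicator function of $[0,\infty)$.

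**Example 1.2.** *Kinks and Minimax Terms*: $\gamma_i(t)=\max\{0,t\}$ or $\gamma_i(t)=\max\{t_1,\dots,t_{r_i}\}$.

**Example 1.3.** *Steep Terms*: $\gamma_i(t)=\exp(\alpha t)$, with $\alpha$ large.

Convex nonlinear $g_i$ are covered when $\gamma_i$ is nondecreasing, by adding bounded variables $t_i\ge g_i(x)$ to the description of $X$. Linear equality constraints are kept in $X$.

Bertsekas (Ref. 1) proposed to solve (1) through a sequence of problems

$$\text{minimize } f(x)+h_k[g(x)],\qquad\text{subject to } x\in X, \tag{2}$$

where $h_k$ is a smooth substitute for $\sum\gamma_i$, adjusted from step to step by multipliers. The purpose is to exchange one ill-conditioned problem for several well-conditioned ones. We ask what the best possible exchange is.

An *approximation procedure* is a deterministic rule which, at step $k$, selects a function $h_k:R^r\to R$, receives an exact solution of (2) with its values of $f$ and $g$, and proposes a point. It knows the $\gamma_i$. Apart from its starting data, it learns about $X$ only through (2). Other computation is not counted. The *error* of a point is its cost minus the optimal value, and is $+\infty$ if the point is infeasible.

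A function $h$ has *condition number at most* $\kappa$ if, for some positive-definite matrix $D$, both

$$h(t)-\tfrac12t'Dt\qquad\text{and}\qquad\tfrac12\kappa\,t'Dt-h(t) \tag{3}$$

are convex. A prime denotes transposition. A procedure has condition number at most $\kappa$ if all its $h_k$ do; the matrix $D$ may change at every step. Quadratic substitutes correspond to $\kappa=1$. The quadratic-penalty smoothings of Ref. 1 have a finite condition number once a proximal term is added.

The answer depends on the single quantity

$$\theta=\kappa^{1/4}/\sqrt r .$$

Proposition 3.1 shows that, after a finite starting phase, the procedure of Section 2 converges linearly with ratio $(1+\theta)^{-c}$. Proposition 4.1 shows that, for $r\ge200$, no procedure can guarantee a ratio smaller than $(1+\theta)^{-C}$. Here $c$ and $C$ are absolute constants, which we have not tried to optimize. Thus, for $\kappa\le r^2$, each digit of accuracy costs on the order of $\sqrt r/\kappa^{1/4}$ minimizations. A ratio bounded away from one, independently of the dimension, is possible exactly when $\kappa$ is at least of order $r^2$.

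The usual linear rates for multiplier methods depend on second-order or error-bound constants of the problem (Refs. 1–3). Rates depending only on dimension come from interior-point theory (Ref. 4). For $\kappa=1$, our upper bound is essentially the proximal path-following result of Ref. 5. For large $\kappa$, we apply the smoothing of Ref. 1 to a barrier and add Rockafellar's proximal term (Ref. 2). Other combinations of multipliers with barriers or path following appear in Refs. 6–8. We know of no earlier determination of the dependence on $\kappa$.

Our lower bound uses a resisting oracle in the sense of Ref. 9, and a potential of the kind used in Ref. 10. Earlier lower bounds concern other settings, such as ball-constrained minimization (Ref. 11) and particular interior-point methods (Ref. 12). We make no claim about randomized procedures, or about the special case in which $X$ is known to be affine.

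## 2. Approximation Procedure

Let $K_i$ be the closed cone generated by $\{1\}\times\operatorname{epi}\gamma_i$, and let $K=K_1\times\dots\times K_m$. These cones are pointed and have interior points. Define the convex function

$$\Phi(s)=\min\Big\{f(x)+\sum_i\tau_i \;:\; x\in X,\ s_i=(1,g_i(x),\tau_i)\text{ for all } i\Big\}.$$

Problem (1) amounts to minimizing $\Phi$ over $K$. For a term as in Example 1.1, we simply take $K_i=[0,\infty)$ and $s_i=g_i(x)$, without $\tau_i$, and use the barrier $-\log s_i$.

Let $F(s)=\sum F_i(s_i)$ be a logarithmically homogeneous self-concordant barrier for $K$, with parameter $\nu$. Every closed, pointed convex cone with interior points in $R^d$ has such a barrier with parameter at most $d$ (Ref. 13). Hence we may take $\nu\le3r$. Put

$$F_*(y)=\sup_s\{-y's-F(s)\},\qquad J(s,y)=s'y+F(s)+F_*(y)\ge0 .$$

For $w\in\operatorname{int}K$, let $w^*=-\nabla F(w)$ and $\|e\|_w^2=e'\nabla^2F(w)e$, and let $\|\cdot\|_w^*$ be the dual norm.

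We use the following standard facts (Ref. 4, Chapter 2; Ref. 14, Chapter 4). The function $F_*$ is a barrier of the same kind for the dual cone $K^*$, with $\nabla^2F_*(w^*)=\nabla^2F(w)^{-1}$, and

$$F_*(ty)=F_*(y)-\nu\log t,\quad J(w,w^*)=0,\quad w'w^*=\nu,\quad \|w\|_w=\|w^*\|_w^*=\sqrt\nu .$$

If $t=\|e\|_w$, then

$$t-\log(1+t)\le J(w+e,w^*)\le -t-\log(1-t), \tag{4}$$

$$\|\nabla F(w+e)-\nabla F(w)-\nabla^2F(w)e\|^*_{w+e}\le t^2/(1-t)^2. \tag{5}$$

The upper bounds require $t<1$, which ensures $w+e\in\operatorname{int}K$. The bounds (4) also hold for $J(w,w^*+e)$, with $t=\|e\|_w^*$. The left side of (4) is at least $(t-1)/2$, and the right side is at most $t^2$ when $t\le1/2$.

We call $(s,y,\mu)$ *centered* if $s\in\operatorname{int}K$, $\mu>0$, and

$$y\in\partial\Phi(s),\qquad\|y/\mu-s^*\|_s^*\le1/9 .$$

A point $x$ attaining $\Phi(s)$ is understood to be included. Its error is at most the *gap* $s'y$, which lies between $8\nu\mu/9$ and $10\nu\mu/9$.

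Define $L$, $\rho\ge1$, $\Gamma$, and $\omega$ by

$$L=\sqrt{\kappa-1}=3072\,\rho^3\,\Gamma,\qquad\Gamma=\nu(\rho-1)^2,\qquad\omega=1/(4\rho). \tag{6}$$

Suppose first that $\Gamma\ge1$. Begin with a centered triple and $w=s$. An iteration replaces $\mu$ by $\mu/\rho$ and forms

$$h(z)=\min_u\Big\{F(z-u)-y'u/\mu+\tfrac12L\|u\|_w^2\Big\}+\frac1{2L}\|z-s\|_w^2 . \tag{7}$$

Let $\hat s$ minimize $\Phi+\mu h$, with corresponding point $\hat x$, and let $\hat u$ attain the minimum in (7) at $z=\hat s$. The new multiplier is $\hat y=-\mu\nabla h(\hat s)\in\partial\Phi(\hat s)$. The iteration ends with

$$(x,s,y)\leftarrow(1-\omega)(\hat x,\hat s,\hat y)+\omega(x,s,y),\qquad w\leftarrow\hat s-\hat u, \tag{8}$$

and proposes $x$.

**Lemma 2.1.** The minimization of $\Phi+\mu h$ is a problem (2) with $h_k(t)=\sum\tilde\gamma_i(t_i)$, where every $\tilde\gamma_i$, and hence $h_k$, has condition number at most $\kappa$.

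**Proof.** The first term of (7) is a shifted Moreau envelope. It is convex, and its gradient is $L$-Lipschitz in the norm $\|\cdot\|_w$. Since $\nabla^2F(w)$ is block diagonal, $h$ is a sum of functions of the separate blocks, each with condition number at most $L^2+1=\kappa$.

We obtain $\tilde\gamma_i$ from the $i$th summand of $\mu h$ by fixing its first argument at 1, adding $\tau_i$, and minimizing over $\tau_i$. The first two operations preserve (3). For the third, add a linear function of $t_i$ to the variable $\tau_i$ so that $D$ becomes block diagonal. Then (3) is preserved because partial minimization preserves joint convexity, and a minimum of concave functions is concave. □

**Example 2.1.** For an inequality constraint, put $c_i=L/w_i^2$ and $v_i=c_ig_i(\hat x)-y_i/\mu$. The multiplier formula becomes

$$\hat y_i=\tfrac12\mu\Big[\sqrt{v_i^2+4c_i}-v_i\Big]-\frac{\mu}{Lw_i^2}\,[g_i(\hat x)-s_i].$$

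Its first term is a rounded form of the classical update $\max\{0,\,y_i-\mu c_ig_i(\hat x)\}$.

**Example 2.2.** For $\max\{0,t\}$, the cone $K_i$ is simplicial. For $\exp(\alpha t)$, it is a linear image of the exponential cone. Both have explicit barriers with parameter 3, whatever the value of $\alpha\ne0$. For a general $\gamma_i$, the barrier of Ref. 13 may be expensive to evaluate.

**A Variation with Quadratic Terms.** To find a centered start, and to treat the case $\Gamma<1$, we replace (7) by

$$h(z)=-(s^*)'(z-s)+\tfrac12\|z-s\|_s^2 .$$

This gives substitutes of condition number 1. With $d=\hat s-s$ and $t=\|d\|_s$, we have $\hat y/\mu=s^*-\nabla^2F(s)d$. By (5), the triple $(\hat s,\hat y,\mu)$ is centered whenever $t\le1/4$.

To start, take $\mu=1$ and a point $s\in\operatorname{int}K$ obtained from $x_0$. While $t>1/4$, replace $s$ by $s+d/(1+t)$. Convexity of $\Phi$, the inequality $\Phi(\hat s)\le\Phi(s)+\hat y'd$, and (4) show that $\Phi+F$ decreases by at least $t-\log(1+t)$.

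This function is bounded below. Indeed, rescale the blocks of a vector $y\in\operatorname{int}K^*$ so that all its $\tau_i$-components equal 1. Then $\Phi(s)-y's$ is bounded below, by compactness of $X$, and $y's+F(s)\ge-F_*(y)$. Hence a centered triple is reached in finitely many steps, whose number does not depend on $\kappa$.

If $\Gamma<1$, we redefine $\rho=1+1/(8\sqrt\nu)$. Each iteration divides $\mu$ by $\rho$, uses the quadratic $h$, and replaces $(x,s,y)$ by $(\hat x,\hat s,\hat y)$. Monotonicity of $\partial\Phi$ gives $(\hat y-y)'d\ge0$, so

$$t\le\|y/\mu-s^*\|_s^*\le\rho/9+(\rho-1)\sqrt\nu\le1/4 .$$

All iterates therefore remain centered.

## 3. Convergence Analysis: Rate of the Procedure

**Proposition 3.1.** There is an absolute constant $c>0$ with the following property. Let problem (1) satisfy the assumptions of Section 1, let $\kappa\ge1$, and let $\nu\le3r$. From a centered start with gap $\Delta_0$, the procedure of Section 2 proposes after $N\ge3$ minimizations a point with error at most

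$$2\Delta_0(1+\theta)^{-cN}.$$

The iterates (8) need not remain centered, so we use a weaker invariant. Along with $(x,s,y)$, we carry numbers $\varphi,\psi$ such that

$$\varphi\ge f(x)+\sum_i\tau_i\ge\Phi(s),\qquad \Phi(z)\ge\psi+y'z\quad\text{for all } z.$$

Initially, $\varphi=\Phi(s)$ and $\psi=\varphi-y's$. They are averaged, as in (8), with $\Phi(\hat s)$ and $\Phi(\hat s)-\hat y'\hat s$. Put $\Delta=\varphi-\psi\ge s'y$. If $s\in K$ and $y\in K^*$, the error of $x$ is at most $\Delta$.

Define

$$\tilde s=2s-w,\qquad \tilde y=2y-\mu w^*,$$

$$B=\tfrac12\big[F(w)+F(\tilde s)+F_*(\mu w^*)+F_*(\tilde y)\big],\qquad G(t)=\Delta/t+B+\nu\log t .$$

The proposition rests on the next lemma.

**Lemma 3.1.** If $\Gamma\ge1$, then initially and after every iteration,

$$\tilde s\in\operatorname{int}K,\qquad\tilde y\in\operatorname{int}K^*,\qquad G(\mu)\le\Gamma. \tag{9}$$

These relations imply $\Delta\le\nu\rho^2\mu$.

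**Proof.** Initially $\tilde s=w=s$ and $\|\tilde y/\mu-w^*\|_w^*\le2/9$. Thus $G(\mu)=\frac12J(w,\tilde y/\mu)\le1$, and (9) holds.

Assume (9). Using $\Delta\ge s'y$ and expanding $s'y$, we obtain for all $t>0$

$$4G(t)\ge J(w,\mu w^*/t)+J(w,\tilde y/t)+J(\tilde s,\mu w^*/t)+J(\tilde s,\tilde y/t)\ge0. \tag{10}$$

From $G(\rho\mu)\ge0$ and $G(\mu)\le\Gamma$, it follows that

$$(1-1/\rho)\Delta/\mu\le\Gamma+\nu\log\rho .$$

This gives $\Delta\le\nu\rho^2\mu$, and also

$$G(\mu/\rho)\le(1+\rho)\Gamma+\nu(\rho-1)\log\rho\le3\rho\Gamma. \tag{11}$$

Now consider one iteration. Rescale $\Phi$ so that $\mu$ passes from $\rho$ to 1, and choose coordinates in which $\nabla^2F(w)=I$. By (10) with $t=\rho$, and by (4),

$$\|\tilde s-w\|+\|\tilde y/\rho-w^*\|\le8\Gamma+2\le10\Gamma .$$

Since $s=(w+\tilde s)/2$ and $y=(\rho w^*+\tilde y)/2$, this yields

$$\|y-w^*\|+\|s-w/\rho\|\le2(\rho-1)\sqrt\nu+5\rho\Gamma\le7\rho\Gamma. \tag{12}$$

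Put $q=\hat s-\hat u$, $a=\hat s-s$, and $b=q^*-y$. The optimality conditions in (7) give

$$\hat s=q-b/L,\qquad\hat y=q^*-a/L .$$

From $\varphi\ge\Phi(\hat s)+\hat y'(s-\hat s)$ and $\Phi(\hat s)\ge\psi+y'\hat s$, we obtain

$$a'b-\|a\|^2/L=(\hat s-s)'(\hat y-y)\ge s'y-\Delta .$$

On the other hand,

$$a'b+\|b\|^2/L=(q-s)'(q^*-y)=J(s,y)-J(s,q^*)-J(q,y)\le J(s,y).$$

Subtracting, and using $F(s)+F_*(y)\le B$ and (11), we find

$$\|a\|^2+\|b\|^2\le LG(1)\le3L\rho\Gamma .$$

Define $(e_1,e_2)=-(1-\omega)(b,a)/(\omega L)$. By (6),

$$\|e_1\|^2+\|e_2\|^2\le48\rho^3\Gamma/L=1/64. \tag{13}$$

Marking the new iterates by a plus sign, we have $w^+=q$ and

$$\tilde s^+=(1-2\omega)q+2\omega(s+e_1),\qquad\tilde y^+=(1-2\omega)q^*+2\omega(y+e_2). \tag{14}$$

Now $s+e_1$ is the midpoint of $w+2e_1$ and $\tilde s$, while $y+e_2$ is the midpoint of $\rho w^*+2e_2$ and $\tilde y$. By (13), these points are interior to their cones. This proves the first two relations in (9). Convexity and (4) also give

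$$F(s+e_1)+F_*(y+e_2)\le B-(w^*)'e_1-w'e_2/\rho+1/32 .$$

From (14),

$$B^+\le-(1-\omega)\nu+\omega\big[F(s+e_1)+F_*(y+e_2)\big].$$

Finally,

$$\hat s'\hat y=\nu-(b'q^*+a'\hat s)/L\le\nu-(b'y+a's)/L,$$

so that

$$\Delta^+=(1-\omega)\hat s'\hat y+\omega\Delta\le(1-\omega)\nu+\omega(\Delta+y'e_1+s'e_2).$$

Adding these estimates and using (11)–(13), we conclude that

$$G^+(1)\le\omega\big[G(1)+(y-w^*)'e_1+(s-w/\rho)'e_2+1/32\big]\le4\omega\rho\Gamma=\Gamma .\qquad\square$$

**Proof of Proposition 3.1.** If $\Gamma\ge1$, Lemma 3.1 bounds the error by $2\Delta_0\rho^{2-N}$. In this case $\sqrt\kappa\le2L$, so (6) and Bernoulli's inequality give

$$1+\kappa^{1/4}/\sqrt\nu\le1+80(\rho^{5/2}-1)\le\rho^{200}.$$

If $\Gamma<1$, then (6) gives $\kappa^{1/4}<160$. The quadratic variation has error at most $2\Delta_0\rho^{-N}$, and its value of $\rho$ satisfies $1+\kappa^{1/4}/\sqrt\nu\le\rho^{1280}$.

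In both cases, the result follows from $1+\theta\le(1+\kappa^{1/4}/\sqrt\nu)^2$ and $N-2\ge N/3$. □

## 4. Convergence Analysis: A Limit on the Rate of Every Procedure

Notation in this section is independent of Sections 2 and 3. We take $r=m$, write $e_i$ for the coordinate vectors, and consider the special case

$$\text{minimize }\varphi+\sum_{i=1}^m\gamma(u_i),\qquad\text{subject to }(u,\varphi)\in X\subset R^m\times R. \tag{15}$$

A step of a procedure minimizes $\varphi+h(u)$ over $X$. The function $h$ need not be separable.

**Proposition 4.1.** There is an absolute constant $C$ such that the following statements hold for all $m\ge200$ and $\kappa\ge1$.

(a) Let $\gamma$ be the indicator function of $[0,\infty)$, and let $1\le N\le m/100-1$. For every deterministic procedure with condition number at most $\kappa$, there are a polytope $X$ and a centered start with gap $\Delta_0$ for which the error after $N$ steps is at least $\frac12\Delta_0(1+\theta)^{-CN}$.

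(b) There is a nonaffine, Lipschitz continuous, convex function $\gamma:R\to R$, depending only on $m$ and $\kappa$, with the following property. For every deterministic procedure with condition number at most $\kappa$, there are a compact convex set $X$ and a starting point in $X$ for which the error after $N$ steps is at least $(1+\theta)^{-CN}$, for all $N\ge m/100$.

We construct $X$ while the procedure runs. We record two kinds of *items*: points $(u,\varphi)$, and cuts $(y,\psi)$, representing inequalities $\varphi\ge\psi+y'u$. Every recorded point will satisfy every recorded cut.

Each answer $(u,\varphi)$ to a function $h$ will lie in the convex hull of the recorded points, and we shall record with it the cut

$$y=-\nabla h(u),\qquad\psi=\varphi-y'u. \tag{16}$$

The answer is then the unique solution of (2) for every convex $X$ that contains the recorded points and satisfies the recorded cuts.

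**Stages.** The construction is divided into stages of $n_0=\lfloor m/100\rfloor$ rounds, with one answer per round. Put

$$\beta=25\theta,\qquad\delta=(1+\beta)^{-3361n_0}.$$

Since $\delta^{-1/2}\ge1680n_0\beta\ge100\sqrt m$, we have $\delta\le10^{-4}/m$.

Items from earlier stages are called *old*. In the coordinates of the current stage, they will satisfy

$$\varphi\ge\delta^{-3}(1+\|u\|)\ \text{ for points},\qquad-\psi\ge\delta^{-3}(1+\|y\|)\ \text{ for cuts}. \tag{17}$$

Items of the current stage are called *new*.

During a stage we maintain a number $R>0$, a set of *used* indices, and vectors $q,\lambda\ge0$ with disjoint supports consisting of used indices. Initially $R=1$, no index is used, and $q=\lambda=0$. The *margin* of an item is

$$\sigma=\varphi-\lambda'u\ \text{ for a point},\qquad\sigma=-\psi-y'q\ \text{ for a cut}.$$

Let $\mathcal E$ be the set of vectors $w$ with $\|w\|\le1$ whose restriction to the used indices has norm at most $\delta^2$. This set shrinks as indices are used. All new items will satisfy

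$$\sigma\ge R^2/2\quad\text{for points}, \tag{18}$$

$$\sigma\ge2R^2,\qquad\sigma+R^2\ge R\max_{w\in\mathcal E}y'w\quad\text{for cuts}. \tag{19}$$

In case (a), these conditions leave two possibilities open. The recorded points allow the optimal value to be at least $R^2/2$, and the recorded cuts allow the feasible point $(q,-2R^2)$.

Let $R_*,\sigma_*$ be the values of $R,\sigma$ when a new item is recorded. Let $z$ be its vector $u$ or $y$, multiplied by $R_*/(2\sigma_*)$, with the coordinates used by that time set to zero. We shall verify that each item satisfies (18) or (19) when recorded, and that $\|z\|\le1$. For a cut, the last property follows from (19).

At later times, the *reserve* of the item is

$$d=R_*\sigma/(2\sigma_*)-(R_*+R)/4 .$$

It is initially zero and increases when $R$ decreases.

A nonnegative reserve preserves (18)–(19). Indeed, with $t=R/R_*\le1$, it gives $\sigma\ge\sigma_*(1+t)/2\ge t^2\sigma_*$. For a cut, it also gives

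$$\sigma+R^2-t(\sigma_*+R_*^2)\ge(1-t)(\sigma_*/2-tR_*^2)\ge0 .$$

The first stage has no old items. It begins with the new point $(u_0,1)$ and the new cut $(u_0,-2)$, where all coordinates of $u_0$ equal $\sqrt{3/m}$. Both meet the requirements above, and the point satisfies the cut with equality. This point is the start given to the procedure. In case (a), the triple $(u_0,u_0,3/m)$ is centered, with $\Delta_0=3$. Later stages begin with no new items.

**Step 1 of a Round: Reduction of $R$.** For each new item, put $b=\beta R/d$. First divide $R$ by $1+\beta$, after which every $b$ is at most 4. Then decrease $R$ continuously, if necessary, until

$$\sum b^2\le1/60,$$

where the sum is over the new items. This happens at a positive value of $R$. Set

$$H=\beta\sqrt m\,R=25\kappa^{1/4}R .$$

Call an unused index $i$ *safe* if

$$\sum b^2mz_i^2\le1/4,\qquad\sum b^2\sqrt m\,|z_i|\le1/2. \tag{20}$$

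The sum over $i$ of either left side is at most $m/60$. Hence at most $m/10$ unused indices are unsafe.

The rest of the round will use four safe indices and record three items. It will add $He_i$ to $\lambda$ and $He_j$ to $q$, for two of these indices. Such an addition at index $i$ changes an affected reserve by the fraction $b\sqrt m\,|z_i|\le1/2$ of its value, so reserves remain nonnegative.

**Lemma 4.1.** After Step 1 of round $k\le n_0$, we have $R\ge(1+\beta)^{-3361k}\ge\delta$. The values of $H$ in a stage have sum at most $\sqrt m$.

**Proof.** Follow the quantity $\Psi=\sum b$, entering each item just after the first division of $R$ by $1+\beta$ that it experiences. Entering items contribute at most 12 per round. By (20), each of the two additions increases $\Psi$ by at most $2\sum b^2\sqrt m\,|z_i|\le1$. Reductions of $R$ decrease $\Psi$.

During a continuous reduction, with $\tau=-\log R$,

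$$-\frac{d\Psi}{d\tau}=\sum b+\frac1{4\beta}\sum b^2\ge\frac18+\frac1{240\beta}\ge\frac1{240\log(1+\beta)} .$$

Since $\Psi\ge0$, these reductions increase $\tau$ by at most $14k\cdot240\log(1+\beta)$ in $k$ rounds. This proves the first assertion. The second follows from $R\le(1+\beta)^{-k}$. □

**Step 2: Choice of Directions.** We need an elementary fact.

**Lemma 4.2.** A subspace of $R^m$ of dimension at least $m/4+1$ contains a vector of norm at most 5 with one coordinate equal to 1 and another equal to $-1$.

**Proof.** Let $\Pi$ be the orthogonal projector onto the subspace, with largest diagonal entry $\Pi_{ii}\ge1/4$. The vector $v=\Pi e_i/\Pi_{ii}$ satisfies $v_i=1$, $\|v\|_\infty\le1$, and $\|v\|\le2$.

Repeat the construction among the vectors of the subspace with zero $i$th coordinate. This gives $\bar v\perp v$ with $\bar v_j=1$ for some $j\ne i$, and $\|\bar v\|\le2$. Take $v-(1+v_j)\bar v$. □

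Let $h$ be the function selected by the procedure, with matrix $D$ as in (3). Let $Z_-$ be spanned by orthonormal eigenvectors for the $\lfloor m/2\rfloor$ smallest eigenvalues of $D$, and let $Z_+=Z_-^\perp$.

Restrict both spaces to vectors that vanish at all used or unsafe indices and are orthogonal to the vectors $u,y$ of all new items. In round $k$, this imposes at most

$$7(k-1)+2+m/10\le0.17m-5$$

conditions. Lemma 4.2 therefore gives a vector $\xi$ in the restricted $Z_-$, and safe indices $i_+,i_-$, with

$$\xi_{i_\pm}=\mp3R^2/H,\qquad\|\xi\|\le15R^2/H\le R .$$

It also gives a vector $\chi$ in the restricted $Z_+$, vanishing at $i_\pm$, and safe indices $j_+,j_-$, with

$$\chi_{j_\pm}=\pm1,\qquad\|\chi\|\le5 .$$

By the choice of eigenspaces,

$$\chi'\xi=0,\qquad\|\xi\|_D\,\|\chi\|_{D^{-1}}\le75R^2/H, \tag{21}$$

where $\|v\|_D^2=v'Dv$. Declare the four indices used, and put

$$\lambda_\pm=\lambda+He_{i_\pm},\qquad q_\pm=q+He_{j_\pm},\qquad Q_\pm=(q_\pm,-2R^2),$$

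$$\bar q=(q_++q_-)/2,\qquad\zeta=(q_+-q_-)/4 .$$

Then $\chi'\bar q=0$ and $\chi'\zeta=H/2$. By safety, the new points satisfy (18) with either $\lambda_\pm$. The new cuts satisfy (19) with either $q_\pm$, and hence on the whole segment $[q_-,q_+]$.

**Step 3: Two Trial Sets.** Define

$$E_\pm=\big(\bar q\pm(\zeta+\xi),\,-2R^2\big),$$

$$W=\big\{\big(\bar q-(2\chi'w/H)\zeta+w,\ R^2\big):w\in R\,\mathcal E\big\}.$$

The set $W$ is compact and convex, and $\chi'u=0$ on it. Since $|2\chi'w/H|\le2$, the vector $\bar q-(2\chi'w/H)\zeta$ lies in $[q_-,q_+]$.

It follows from (19), and from the orthogonality conditions on $\xi$, that $W$, $E_\pm$, and $Q_\pm$ satisfy all new cuts. These points have $\|u\|\le2\sqrt m$ and $|\varphi|\le2$, so they also satisfy all old cuts, by (17).

Let $X_\pm$ be the convex hull of the recorded points, $W$, and $E_\pm$. Let $P_\pm=(u_\pm,\varphi_\pm)$ minimize $\varphi+h(u)$ over $X_\pm$, and let $(y_\pm,\psi_\pm)$ be the associated cut (16). The affine function

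$$\ell_\pm(u,\varphi)=\varphi-\psi_\pm-y_\pm'u$$

is nonnegative on $X_\pm$ and vanishes at $P_\pm$. The next lemma is the only place where the bound on the condition number is used.

**Lemma 4.3.** At least one of the functions $\ell_+,\ell_-$ is nonnegative at one of the points $Q_+,Q_-$.

**Proof.** Suppose that both functions are negative on $[Q_-,Q_+]$.

Their nonnegativity on $W$ gives $y_\pm'w\le3R^2$ for $w\in R\,\mathcal E$. Hence $\|y_\pm\|\le3\delta^{-2}$. Taking $w=0$ also gives $\psi_\pm\le1+3\sqrt m\,\delta^{-2}$. By (17), both functions are strictly positive at every old point. Old points therefore have zero weight in any representation of $P_\pm$ as a convex combination.

Let $\tau_\pm$ be the weight of $E_\pm$ in such a representation. Since $\chi'u=0$ on $W$ and at the new points,

$$\chi'(u_+-u_-)=(\tau_++\tau_-)H/2. \tag{22}$$

Put

$$A_\pm=-\ell_\pm(\bar q,-2R^2),\qquad a_\pm=\mp y_\pm'\xi .$$

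Our supposition means that $A_\pm>2|y_\pm'\zeta|$. From $\ell_\pm(E_\pm)\ge0$, we get

$$a_\pm\ge A_\pm-|y_\pm'\zeta|>|y_\pm'\zeta|,$$

and then

$$-\ell_\pm(E_\mp)\le\ell_\pm(E_\pm)-\ell_\pm(E_\mp)=\mp2y_\pm'(\zeta+\xi)\le4a_\pm .$$

Consequently,

$$T:=(u_+-u_-)'(y_--y_+)=-\ell_-(P_+)-\ell_+(P_-)\le4(\tau_++\tau_-)(a_++a_-). \tag{23}$$

Now $y_--y_+=\nabla h(u_+)-\nabla h(u_-)$, so (3) implies

$$\|u_+-u_-\|_D^2\le T,\qquad\|y_--y_+\|_{D^{-1}}^2\le\kappa T .$$

Since $\xi'(y_--y_+)=a_++a_->0$, we have $T>0$. Combining (21)–(23),

$$T\le\frac8H\,[\chi'(u_+-u_-)]\,[\xi'(y_--y_+)]\le\frac{600\sqrt\kappa\,R^2}{H^2}\,T=\frac{24}{25}\,T,$$

a contradiction. □

**Step 4: The Answer.** Choose a sign for which $\ell_\pm$ has the property in Lemma 4.3. With this sign, answer $P_\pm$ and replace $\lambda$ by $\lambda_\pm$. Replace $q$ by whichever of $q_+,q_-$ gives the chosen cut the larger margin. Record this cut, the point $E_\pm$, and one point of $W$, so that the answer lies in the convex hull of the recorded points.

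All recorded points satisfy all recorded cuts. The three items also meet the remaining requirements:

- The cut has margin at least $2R^2$, by Lemma 4.3. It satisfies the second inequality in (19) because it holds on $W$, and because $q$ maximizes its margin on $[q_-,q_+]$.
- The point $E_\pm$ has margin $R^2$, and its unused coordinates have norm at most $R$.
- The point of $W$ has margin at least $R^2-\sqrt m\,\delta^2R\ge R^2/2$, by Lemma 4.1, and its unused coordinates have norm at most $R$.

This completes the round.

**Proof of Proposition 4.1.** (a) Play $N$ rounds of the first stage, and let $(\hat u,\hat\varphi)$ be the proposed point. Carry out Steps 1 and 2 once more, with $D=I$. Choose a sign with $\pm\chi'\hat u\le0$, and let $X$ be the convex hull of the recorded points and $Q_\pm$. All answers are correct for $X$, and the optimal value is at most $-2R^2$.

We have $\chi'u=0$ at the recorded points, while $\chi'q_\pm=\pm H$. Thus, if the proposed point is feasible, it is a convex combination of recorded points alone. By (18),

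$$\hat\varphi\ge R^2/2+\lambda'\hat u\ge R^2/2 .$$

Its error is at least $5R^2/2$. The assertion follows from Lemma 4.1 and $1+\beta\le(1+\theta)^{25}$.

(b) We repeat the stage indefinitely at smaller and smaller scales.

*The function $\gamma$.* Put $\eta=\delta^{11}$. For integers $j$ with $|j|\le\sqrt m\,\delta^{-5}+1$, define points of the plane by

$$c_j=\delta^5\big(\max\{j,0\},\max\{-j,0\}\big)+10\sqrt m\,\eta\,j\,(1,-1).$$

Their coordinates are at most $2\sqrt m$ in absolute value. Every point $(t,0)$ or $(0,t)$ with $0\le t\le\sqrt m$ lies within $2\delta^5$, in each coordinate, of two consecutive $c_j$.

Let $S$ be the compact set of all sums $\sum_{l\ge0}\eta^lc_{j_l}$. Compare two such sums whose terms first differ at position $l$. That term changes the two coordinates in opposite directions, each by at least $10\sqrt m\,\eta^{l+1}$. The later terms change each coordinate by at most $4\sqrt m\,\eta^{l+1}/(1-\eta)$. Hence $S$ is the graph of a decreasing function.

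Extend this function to a bounded nonincreasing function $Y$ on the real line, and set

$$\gamma(t)=-\int_0^tY(v)\,dv .$$

Then $\gamma$ is convex, Lipschitz continuous, and nonaffine, and $-y\in\partial\gamma(t)$ for all $(t,y)\in S$.

*Passage to the next stage.* At the end of a stage, (17)–(19) and Lemma 4.1 show that every recorded item has

$$\sigma\ge\delta^4(1+\|u\|)\quad\text{or}\quad\sigma\ge\delta^4(1+\|y\|), \tag{24}$$

according to its kind. For new points, use $\|u\|\le2\sqrt m$. For new cuts, use $\sigma\ge2\delta^2$ and $\frac32\sigma\ge\delta^3\|y\|$.

Replace each pair $(q_i,\lambda_i)$ by one of two nearby consecutive points $c_j$, obtaining vectors $\tilde q,\tilde\lambda$. There are $2^m$ choices, and the resulting vectors $\tilde q$ are at mutual distances at least $10\sqrt m\,\eta$. The procedure proposed only $n_0$ points during the stage. We can therefore choose $\tilde q$ so that

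$$\|\hat u-\tilde q\|\ge5\sqrt m\,\eta \tag{25}$$

for every such point $(\hat u,\hat\varphi)$. Since $\lambda'q=0$, we also have

$$\|\tilde q-q\|,\ \|\tilde\lambda-\lambda\|\le2\sqrt m\,\delta^5,\qquad\|\tilde q\|,\ \|\tilde\lambda\|\le2\sqrt m,\qquad|\tilde\lambda'\tilde q|\le6m\delta^5 .$$

Introduce coordinates for the next stage by

$$u^+=\frac{u-\tilde q}{\eta},\quad\varphi^+=\frac{\varphi-\tilde\lambda'(u-\tilde q)}{\eta^2},\quad y^+=\frac{y-\tilde\lambda}{\eta},\quad\psi^+=\frac{\psi+y'\tilde q}{\eta^2}.$$

This divides every expression $\varphi-\psi-y'u$ by $\eta^2$. It transforms a minimization of $\varphi+h(u)$ into one of the same form, with the same condition number.

By (24) and the estimates above, each recorded point satisfies

$$\eta^2\varphi^+\ge\tfrac12\delta^4(1+\|u\|)\ge\delta^5(1+\|u-\tilde q\|).$$

In the same way, each recorded cut satisfies $-\eta^2\psi^+\ge\delta^5(1+\|y-\tilde\lambda\|)$. Since $\delta^5/\eta\ge\delta^{-3}$, condition (17) holds, and the next stage can begin.

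*The limiting problem.* Let $X$ be the closed convex hull of all points ever recorded, in the original coordinates. All answers are correct for $X$.

The new points of each stage lie in the set

$$\mathcal B=\{(u,\varphi):\|u\|\le3\sqrt m,\ |\varphi|\le2\},$$

taken in the coordinates of that stage. These sets are nested and shrink to a point $(q^\infty,\varphi^\infty)\in X$. In particular, $X$ is compact.

In the original coordinates, $q^\infty$ is the sum of the successive vectors $\tilde q$ with weights $1,\eta,\eta^2,\dots$. Define $\lambda^\infty$ in the same way from the vectors $\tilde\lambda$. Then $(q_i^\infty,\lambda_i^\infty)\in S$ for every $i$. By the subgradient inequality, the error of $(u,\varphi)\in X$ is at least

$$\Lambda(u,\varphi)=\varphi-\varphi^\infty-(\lambda^\infty)'(u-q^\infty).$$

Consider a point of $X$ proposed during stage $l$, and pass to the coordinates of stage $l+1$. There $\Lambda$ is divided by $\eta^{2l}$ and retains its form, with $(q^\infty,\varphi^\infty)\in\mathcal B$ and $\|\lambda^\infty\|\le3\sqrt m$.

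We have $\Lambda\ge-19m$ on $\mathcal B$, which contains all points recorded in stage $l+1$ or later. By (17), we have $\Lambda\ge\frac12\delta^{-3}\|u\|$ at all earlier points. Thus

$$\Lambda(u,\varphi)\ge\tfrac12\delta^{-3}\big(\|u\|-3\sqrt m\big)-19m$$

at every recorded point. This inequality defines a closed convex set, so it holds on $X$. By (25), the proposed point has $\|u\|\ge5\sqrt m$, and therefore $\Lambda\ge1$.

In the original coordinates, its error is at least $\eta^{2l}=\delta^{22l}$. Step $N\ge m/100$ belongs to a stage $l\le2N/n_0$. The assertion follows from the definition of $\delta$ and $1+\beta\le(1+\theta)^{25}$. □

The proof of (a) uses the constraints only through the bound $\lambda'\hat u\ge0$, and $\|\lambda\|_1\le\sqrt m$. The same error bound therefore holds if the constraints are replaced by the kinks $\sqrt m\sum_i\max\{0,-u_i\}$, or by the minimax term $\sqrt m\max\{0,-u_1,\dots,-u_m\}$.

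## References

1. BERTSEKAS, D. P., *Approximation Procedures Based on the Method of Multipliers*, Journal of Optimization Theory and Applications, Vol. 23, pp. 487–510, 1977.
2. ROCKAFELLAR, R. T., *Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming*, Mathematics of Operations Research, Vol. 1, pp. 97–116, 1976.
3. HANG, N. T. V., and SARABI, E., *Convergence of Augmented Lagrangian Methods for Composite Optimization Problems*, arXiv:2307.15627, 2023.
4. NESTEROV, Y., and NEMIROVSKII, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.
5. TRAN-DINH, Q., KYRILLIDIS, A., and CEVHER, V., *An Inexact Proximal Path-Following Algorithm for Constrained Convex Minimization*, SIAM Journal on Optimization, Vol. 24, pp. 1718–1745, 2014.
6. POUGKAKIOTIS, S., and GONDZIO, J., *An Interior Point-Proximal Method of Multipliers for Convex Quadratic Programming*, Computational Optimization and Applications, Vol. 78, pp. 307–351, 2021.
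7. LIU, X. W., DAI, Y. H., HUANG, Y. K., and SUN, J., *A Novel Augmented Lagrangian Method of Multipliers for Optimization with General Inequality Constraints*, Mathematics of Computation, Vol. 92, 2023.
8. LAUDE, E., *All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization*, arXiv:2602.15710, 2026.
9. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
10. BATSON, J., SPIELMAN, D. A., and SRIVASTAVA, N., *Twice-Ramanujan Sparsifiers*, SIAM Journal on Computing, Vol. 41, pp. 1704–1721, 2012.
11. CARMON, Y., JAMBULAPATI, A., JIANG, Q., JIN, Y., LEE, Y. T., SIDFORD, A., and TIAN, K., *Acceleration with a Ball Optimization Oracle*, arXiv:2003.08078, 2020.
12. ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S., and JOSWIG, M., *Log-Barrier Interior Point Methods Are Not Strongly Polynomial*, SIAM Journal on Applied Algebra and Geometry, Vol. 2, pp. 140–178, 2018.
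13. HILDEBRAND, R., *Canonical Barriers on Convex Cones*, Mathematics of Operations Research, Vol. 39, pp. 841–850, 2014.
14. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, Massachusetts, 2004.
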